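# How Small a Difference? Sharp Separation Thresholds for Gaussian Grouped Fixed Effects Models with Unrestricted Memberships

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classification guarantee for tetrad pairwise differencing (Mugnier, 2022) lets group memberships depend on the errors, and it uses a threshold of order at least $\log T/\sqrt T$. We find the smallest separation at which any estimator can recover the groups when memberships are unrestricted in this way. We assume no covariates, a fixed number of groups of non-negligible size, i.i.d. standard normal errors, and $N$ at most polynomial in $T$. With three or more groups, the critical mean squared distance between group effects is $\kappa^*/\sqrt T$, whatever the number of units. The constant $\kappa^*$ solves a Gaussian coupling problem, and we determine it to within one percent. With two groups, the critical distance is $2\pi/\sqrt{T\log N}$. One estimator attains both thresholds without knowing the number of groups, while k-means attains neither. A simple median rule comes within one percent of the first threshold.

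**Keywords:** panel data, grouped fixed effects, self-selection, exact recovery, minimax lower bounds
**JEL Codes:** C14, C23, C38.

## 1 Introduction

Consider a panel $\{y_{it}\}$ generated by the grouped fixed effects model of Bonhomme and Manresa (2015), without covariates:

$$y_{it}=\alpha_{g_it}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1.1}$$

The memberships $g_i\in\{1,\dots,G\}$, the number of groups $G$ and the effects $\alpha_{gt}$ are unknown. We say that the groups have *separation* $c$ if $T^{-1}\sum_t(\alpha_{gt}-\alpha_{ht})^2\ge c$ for all $g\ne h$.

Mugnier (2022) shows that, when $c$ is fixed, the grouping can be recovered by comparing products of pairwise differences with a threshold $c_T\gtrsim\log T/\sqrt T$. This tetrad pairwise differencing (TPWD) estimator looks wasteful. Each comparison involves four units, so the threshold does not fall as the groups grow. With standard normal errors, equal-sized groups and memberships independent of the errors, the optimal separation is much smaller:

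$$c\asymp\frac{\log N}{T}+\sqrt{\frac{\log N}{NT}} \tag{1.2}$$

(Chen and Yang, 2021; Ndaoud, 2022). One might hope to bring Mugnier's guarantee down to (1.2) by pooling units.

His classification conditions, however, restrict only the unconditional law of the errors and the sizes of the groups. They allow units to sort into groups on the basis of the shocks.[1] This suits differencing, because a noise bound that holds for all tetrads at once holds for every assignment. It is also economically relevant: membership in a risk-sharing group or a currency area may respond to how a unit's shocks comove with those of other members.

In this paper, we show that under such sorting only logarithmic factors can be gained. With i.i.d. standard normal errors, a fixed number of groups, each holding a share of about $p$ or more, and $N$ at most polynomial in $T$, the threshold for recovering the grouping is

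$$c^*=\begin{cases}\kappa^*(G,p)/\sqrt T,& G\ge3,\\[2pt] 2\pi/\sqrt{T\log N},& G=2.\end{cases} \tag{1.3}$$

Below $c^*$, no estimator is uniformly consistent. Above it, an estimator that uses neither $G$, $p$ nor $c$ is uniformly consistent. For $N=T$ and $G\geq 3$, unrestricted memberships thus raise the threshold from order $\log T/T$ to order $1/\sqrt T$.

The lower bound comes from the following observation. Let units sort according to the projection $X$ of their errors on the direction $u$ of unit 1's outcome path, and let $H$ be the group they join. Subtract $d_hu$ from the effect of each group $h$ and add it to the errors of its members. The outcomes of units $2,\dots,N$ do not change. If $X+d_H$ is again standard normal, the law of their errors does not change either. When $d_1-d_2=\sqrt Tc$, this move makes a typical member of group 1 look like a member of group 2. The constant $\kappa^*$ is the largest $d_1-d_2$ that such a rearrangement of the normal law allows. With two groups only approximate rearrangements exist, which explains the second line of (1.3).

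We also show that k-means misses the threshold. For $G\geq 3$, a rule based on medians comes within one percent of it, and in a polynomial range below the threshold the minimax number of misclassified units has order $1/(Tc^2)$.

The closest sharp results are those of Chen and Yang (2021) and Ndaoud (2022). They take labels to be independent of the noise, as do the lower bounds of Bunea et al. (2020) for clustering by covariance differences. Robust clustering has considered adversaries who move points toward their centers (Awasthi and Vijayaraghavan, 2018) or add outliers (Jana et al., 2023). Here no error is altered and no unit is added. In Euclidean distance, (1.3) has order $T^{1/4}$ when $G\ge3$. Up to logarithms, this is the separation required by early distance-based algorithms, a requirement that spectral methods removed (Vempala and Wang, 2004). With unrestricted memberships it binds for every method. We are not aware of an earlier recovery threshold for this setting.[2]

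Section 2 gives the lower bounds. Section 3 gives the estimators that attain them. Section 4 concludes. Proofs are in the Appendix.

**Notation.** The vectors $y_i,v_i,\alpha_g\in\mathbb R^T$ stack time periods, and $\iota$ is a vector of ones. We write $\|\cdot\|$ for the Euclidean or operator norm, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $n=\min(N,T)$ and $\gamma=n^{1/20}$. "Wpa1" means with probability approaching one. Throughout, $G\ge2$, $p\in(0,1/G]$, $\nu>0$ and $\eta\in(0,1)$ are fixed, and limits are taken as $N\to\infty$ with $N\le T^\nu$.

[1] We refer to Assumption 3 in Mugnier (2022). His Assumption 4, used only for limiting distributions, does restrict sorting and is not imposed here. If the assumptions on the errors are read conditionally on the memberships, our lower bounds do not apply.

[2] Several tools are borrowed. Medians under worst-case contamination go back to Huber (1964), and the quantile bounds we use are those of Horowitz and Manski (1995). Deleting the diagonal of a Gram matrix is studied by Abbe et al. (2022). Greedy clustering of a low-rank approximation appears in Blum et al. (2009). Characteristic functions at frequencies of order $\sqrt{\log N}$ are used by Cai and Jin (2010) to estimate a null distribution.

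## 2 Lower Bounds

### 2.1 Model

**Assumption 1 (Groups)** *Equation (1.1) holds and, for some $c=c_{NT}>0$:*

*(a) The effects $\alpha_g\in[-1,1]^T$ are nonrandom, and $\|\alpha_g-\alpha_h\|^2\ge Tc$ for $g\ne h$.*

*(b) Almost surely, each of the $G$ groups has at least $pN-N^{2/3}$ members.*

**Assumption 2 (Normal Errors)** *The $v_{it}$ are i.i.d. $\mathcal N(0,1)$.*

Subject to Assumption 1(b), the memberships may be any randomized function of the errors. Let $\mathcal P(c)$ be the class of designs satisfying both assumptions. These designs meet Mugnier's classification conditions, except that $c$ may shrink with the sample size.

Let $\mathrm{Err}(\widehat g,g)$ be the number of misclassified units, minimized over relabelings. It is a metric on partitions. Define

$$\mathcal R_m(c)=\inf_{\widehat g}\sup_{P\in\mathcal P(c)}P\big(\mathrm{Err}(\widehat g,g)\ge m/2\big),$$

where estimators may use $G$, $p$ and $c$. In particular, $\mathcal R_1(c)$ is the minimax probability of failing to recover the grouping.

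### 2.2 Shift Couplings of the Normal Law

A *shift coupling* consists of a vector $d\in\mathbb R^G$ and a random pair $(X,H)\in\mathbb R\times\{1,\dots,G\}$ such that

$$X\sim\mathcal N(0,1),\qquad X+d_H\sim\mathcal N(0,1),\qquad \min_h\Pr(H=h)\ge p. \tag{2.1}$$

Let $\kappa^*(G,p)$ be the supremum of $d_1-d_2$ over all shift couplings. This completes the definition of $c^*$ in (1.3).

To evaluate it, let $q_p=\Phi^{-1}(1-p/2)$. For $p<1/2$, define $a_p$ by

$$\Pr\Big(\sup_{t\le1}|W_t|\ge a_p\Big)=2p,$$

where $W$ is a standard Brownian motion.

**Proposition 2.1 (The Constant)** *If $G\ge3$, then $4a_p\le\kappa^*(G,p)\le4q_p\le1.01\times4a_p$.*

### 2.3 Impossibility Results

The following is our main lower bound.

**Proposition 2.2 (Exact Recovery)** *If $c\le(1-\eta)c^*$, then $\liminf\mathcal R_1(c)>0$. When $G=2$, the limit inferior is at least $1/2$.*

The same construction can make many units ambiguous at once.

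**Proposition 2.3 (Number of Errors)** *Let $G\ge3$ and let $m\ge1$ be an integer with $m=o(n^{1/3})$. If $c\le(1-\eta)4a_p/\sqrt{mT}$, then $\liminf\mathcal R_m(c)\ge1/2$.*

Both proofs remain valid if the memberships of all but the ambiguous units are revealed. The difficulty comes from not knowing the effects. If they were known, nearest-center classification would succeed under any sorting as soon as $Tc/\log N\to\infty$.

The sorting involved is mild. In the design behind Proposition 2.3, the selection bias of an error vector has norm at most $a_p$. Its root mean square per period is thus at most $a_p/\sqrt T$.

The grouped fixed effects estimator, which here is k-means, needs more than $c^*$. Let $\lambda=\phi(\Phi^{-1}(p))/p$ if $G\ge3$, and $\lambda=\sqrt{2/\pi}$ if $G=2$.

**Proposition 2.4 (K-Means)** *If $c\le(1-\eta)4\lambda/\sqrt T$, there are designs in $\mathcal P(c)$ under which, wpa1, the true partition does not minimize the within-group sum of squares over partitions into $G$ groups. Moreover, $\lambda>q_p$ when $G\ge3$.*

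With two groups, k-means therefore loses a factor of order at least $\sqrt{\log N}$. Table 1 compares the constants for $G\ge3$.

**Table 1: Critical Values of $\sqrt Tc$ for $3\le G\le1/p$**

| $p$ | Necessary for any estimator ($4a_p$) | Sufficient for the median rule ($4q_p$) | Necessary for k-means ($4\lambda$) |
|---|---|---|---|
| 1/3 | 3.838 | 3.870 | 4.363 |
| 1/4 | 4.596 | 4.601 | 5.084 |
| 1/5 | 5.125 | 5.126 | 5.599 |
| 1/10 | 6.579 | 6.579 | 7.020 |

## 3 Attaining the Bounds

### 3.1 Mean and Median Rules

#### 3.1.1 Estimation

For distinct units $i,j,k,l$, let

$$S(i,j,k,l)=T^{-1/2}(y_i-y_j)'(y_k-y_l).$$

This is Mugnier's tetrad statistic multiplied by $\sqrt T$. The estimators have three steps.

1. **Blocks.** Link $i$ and $j$ if $\max_{k,l}|S(i,j,k,l)|\le\gamma$. Call the connected components *blocks*. Run the next two steps separately in each block $B$.

2. **Cores.** For distinct $i,k\in B$, let $A_{ik}$ be the average of $S(i,j,k,l)$ over distinct $j,l\in B\setminus\{i,k\}$. Set $A_{ii}=0$. Let $\widehat M$ be the singular value decomposition of $A$ truncated at rank $\lceil\log N\rceil$. Define the distance between two units as $N^{-1/2}$ times the distance between their rows of $\widehat M$. While some remaining unit has at least $N/\gamma$ remaining units within distance $1/\gamma$, remove all remaining units within distance $2/\gamma$ of it. Each removed set is a *core* $\widehat C_g$.

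3. **Assignment.** Assign each $i\in B$ to the core in $B$ that maximizes
$$s_{ig}=\operatorname*{loc}_{k\in\widehat C_g}A_{ik}-\frac12\operatorname*{mean}_{k,l\in\widehat C_g}A_{kl}.$$
The *mean rule* takes loc to be the mean, and the *median rule* takes it to be the median.

The estimate $\widehat G$ is the total number of cores. If a step cannot be carried out, return a single group. Step 1 is the TPWD test with a conservative threshold, and the other steps split the groups that it merges.

#### 3.1.2 Asymptotic Properties

These two rules do not need normal errors.

**Assumption 3 (General Errors)** *There are constants $\sigma>0$, $q>0$, $p'<p/2$ and $(C_r)_{r\ge2}$ such that:*

*(a) The vectors $v_1,\dots,v_N$ are independent with mean zero, and $\mathbb E|u'v_i|^r\le C_r$ for all $i$, $r$ and unit vectors $u$.*

*(b) $\max_i\|v_i\|^2/T\le\sigma^2+o_p(1)$.*

*(c) $\Pr(u'v_i>q)\le p'$ for all $i$ and unit vectors $u$.*

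Part (a) implies (c) for some $q$. Under Assumption 2, one may take $\sigma=1$ and any $q>q_p$. Assumption 3 allows heteroskedasticity and serial dependence.[3] It requires independence across units, which is stronger than Mugnier's zero-correlation condition.

**Proposition 3.1** *Let Assumptions 1 and 3 hold, with $\gamma\sqrt Tc\to\infty$. Then $\widehat G=G$ wpa1, and:*

*(a) Wpa1, the mean rule misclassifies at most $C/(Tc^2)$ units, where $C$ depends only on $G$, $p$, $\sigma$ and $C_2$.*

*(b) If $c\ge(1+\eta)4\sigma q/\sqrt T$, the median rule recovers the grouping wpa1.*

[3] It holds if units are independent and each centered series $(v_{it})_t$ has uniformly stretched-exponential tails and strong mixing coefficients. For centered $\xi_t$ with such mixing coefficients, $\mathbb E|\sum_t\xi_t|^r\le C\max\{\sum_t\|\xi_t\|_{L^{r+1}}^r,(\sum_t\|\xi_t\|_{L^3}^2)^{r/2}\}$ (Doukhan, 1994, Section 1.4, Theorem 2). Taking $\xi_t=u_tv_{it}$ gives (a). Taking $\xi_t=v_{it}^2-\mathbb Ev_{it}^2$ and a union bound gives (b), with $\sigma^2=\sup\mathbb Ev_{it}^2$.

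### 3.2 Shift Matching

#### 3.2.1 Estimation

To reach the exact constant, we search directly for the rearrangements in (2.1). Let $\widetilde g$ be the output of the mean rule. Set $L=\lceil\log^2N\rceil$ and $\epsilon=\log^2N/\sqrt N$. For each unit $i$ and each pair of estimated groups $g\ne h$ in its block, proceed as follows.

1. Let $R$ consist of the first $L$ units other than $i$ from each of the two estimated groups. Put
$$w=y_i-\frac1{2L}\sum_{k\in R}y_k,\qquad u=\frac{w}{\|w\|}.$$

2. Let $\mathcal B$ be the set of $b\in\mathbb R^{\widehat G}$ for which the empirical distribution function of $\{u'y_j-b_{\widetilde g_j}:j\notin R\cup\{i\}\}$ is uniformly within $\epsilon$ of $\Phi$. Units from all blocks are used here.

3. Say that $g$ *beats* $h$ if $\mathcal B$ is nonempty and bounded, and
$$\sup_{b\in\mathcal B}(b_g-b_h)+\inf_{b\in\mathcal B}(b_g-b_h)>0.$$

Assign $i$ to the group that beats all others in its block. If there is none, keep $\widetilde g_i$.

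Whether $b\in\mathcal B$ depends only on the positions of the numbers $u'y_j-b_{\widetilde g_j}$ relative to $O(N)$ normal quantiles. There are thus $O(N^2)$ breakpoints per coordinate, and the search takes $N^{O(\widehat G)}$ operations.

#### 3.2.2 Asymptotic Properties

**Proposition 3.2** *Let Assumptions 1 and 2 hold with $c\ge(1+\eta)c^*$. Then shift matching recovers the grouping wpa1.*

Combining the two sections gives the following.

**Corollary 3.3 (Sharp Threshold)** *For the class $\mathcal P(c)$:*

*(a) $\mathcal R_1(c)\to0$ if $c\ge(1+\eta)c^*$, and $\liminf\mathcal R_1(c)>0$ if $c\le(1-\eta)c^*$.*

*(b) Let $G\ge3$, $\sqrt Tc\to0$ and $\gamma\sqrt Tc\to\infty$. Every estimator misclassifies at least $7a_p^2/(Tc^2)$ units with probability at least $1/2-o(1)$ under some design. Under every design, the mean rule misclassifies at most $C/(Tc^2)$ units wpa1.*

## 4 Conclusion

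When memberships may depend on the errors, the $T^{-1/2}$ scale of tetrad differencing can be improved only by logarithmic factors. This holds even with large groups and normal errors, where (1.3) is the exact limit. The lower bounds carry over to models with covariates, since they apply when the slope is known. The upper bounds are proved without covariates, and their tuning sequences are chosen for the proofs and not for small samples. We do not know whether $\kappa^*$ has a closed form, or whether the exact threshold can be attained when the error law is unknown.

## A Appendix

### A.1 Proof of Proposition 2.1

**Step 1: upper bound.** Take a shift coupling and $q>q_p$. Given $H=h$, each of the events $\{X\ge-q\}$ and $\{X+d_h\le q\}$ has probability at least $1-\bar\Phi(q)/p>1/2$. They therefore intersect, and $d_h\le2q$. Symmetrically, $d_h\ge-2q$. Hence $\kappa^*\le4q_p$.

**Step 2: an explicit coupling.** For $a>0$, define

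$$f_a(x)=\sum_{k\ge0}(-1)^k\phi\big(|x|+(2k+1)a\big),\qquad r_a(x)=\phi(x)-f_a(x+a)-f_a(x-a).$$

The function $f_a$ is even. It is positive because its terms alternate and decrease in absolute value. For $|x|\ge a$ the sums telescope and $r_a(x)=0$. For $|x|<a$,

$$r_a(x)=\sum_{k\in\mathbb Z}(-1)^k\phi(x+2ka)=\frac1a\sum_{j=1,3,\dots}e^{-j^2\pi^2/(8a^2)}\cos\frac{j\pi x}{2a}. \tag{A.1}$$

These are the two classical expressions for the density of $W_1$ on the event $\{\sup_{t\le1}|W_t|<a\}$ (Feller, 1971, Section X.5). Thus $r_a\ge0$, and

$$\int f_a=2\sum_{k\ge0}(-1)^k\bar\Phi\big((2k+1)a\big)=\frac12\Pr\Big(\sup_{t\le1}|W_t|\ge a\Big). \tag{A.2}$$

Take $a=a_p$. Give $(X,H)$ the density $f_a(x+a)$ on $\{H=1\}$, $f_a(x-a)$ on $\{H=2\}$, and $r_a(x)/(G-2)$ on each other value of $H$. Set

$$d=(2a,-2a,0,\dots,0). \tag{A.3}$$

The densities sum to $\phi$, and adding $d_H$ exchanges the first two. The group probabilities are $p$, $p$ and $(1-2p)/(G-2)\ge p$. This is a shift coupling, so $\kappa^*\ge4a_p$.

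**Step 3: comparison.** We have $2\bar\Phi(0.955)-2\bar\Phi(2.865)>0.335>1/3$. Since $p\le1/3$, (A.2) gives $a_p>0.955$. For $a\ge0.955$, one has $0.03a^2\exp\{(9-1.01^2)a^2/2\}>1$, and hence

$$\bar\Phi(a)-\bar\Phi(1.01a)\ge0.01a\,\phi(1.01a)\ge\frac{\phi(3a)}{3a}\ge\bar\Phi(3a).$$

By (A.2), $p/2\ge\bar\Phi(a_p)-\bar\Phi(3a_p)\ge\bar\Phi(1.01a_p)$. Therefore $q_p\le1.01a_p$. ∎

### A.2 A Two-Point Lemma

Write KL for Kullback–Leibler divergence and TV for total variation distance. We use the standard bounds $1-\mathrm{TV}\ge\max\{e^{-\mathrm{KL}}/2,\,1-\sqrt{\mathrm{KL}/2}\}$ and $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Section 2.4).

**Lemma A.1** *Let $\Lambda_1,\Lambda_2$ be laws of $(X,H)$, each with $X\sim\mathcal N(0,1)$ and $\min_h\Pr(H=h)\ge p$. Let $d\in\mathbb R^G$ satisfy $\kappa:=d_1-d_2\in(0,D]$ and $\max_h|d_h|\le D\kappa$. These objects may depend on $N$, but $D$ is fixed. Let $\Lambda_1^d$ be the law of $(X+d_H,H)$ under $\Lambda_1$. Suppose that $1\le m=o(n^{1/3})$ and $c\le(1-\eta)\kappa/\sqrt{mT}$, and put*

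$$\mathcal K=\frac m2(d_1+d_2)^2+N\,\mathrm{KL}(\Lambda_1^d\,\|\,\Lambda_2).$$

*If $\mathcal K=O(1)$, then $\liminf\mathcal R_m(c)>0$. If $\mathcal K\to0$, then $\liminf\mathcal R_m(c)\ge1/2$.*

*Proof.* **Step 1: two mixtures.** Let $\tau=1/(\kappa\sqrt{mT})$. Draw $\mu\sim\mathcal N(0,\tau I_T)$ independently of the i.i.d. standard normal errors, and set

$$\alpha_h=o_h+d_h\mu,\qquad o_1=o_2=0,\qquad o_h=\frac h{2G}\iota\quad(h\ge3).$$

Under hypothesis $s\in\{1,2\}$, place units $1,\dots,m$ in group $s$. Let $w=m^{-1/2}\sum_{i\le m}y_i$ and $u=w/\|w\|$. For each $j>m$, put $X_j=u'v_j$ and draw $g_j$ independently from the conditional law of $H$ given $X=X_j$ under $\Lambda_s$.

We have $\max_{h,t}|d_h\mu_t|=o_p(1)$ and $T^{-1}\|\alpha_1-\alpha_2\|^2=(1+o_p(1))\kappa/\sqrt{mT}$. All other separations are bounded away from zero wpa1, while $c\to0$. So Assumption 1(a) holds for all $\mu$ outside an event of probability $o(1)$. By Hoeffding's inequality, the size requirement 1(b) also holds wpa1.

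If $\mu$ is inadmissible, replace the design by a fixed member of $\mathcal P(c)$. If the size requirement fails, replace the memberships by a fixed balanced assignment. Conditionally on $\mu$, the modified design belongs to $\mathcal P(c)$. The modification changes probabilities by $o(1)$, so we may work with the unmodified mixtures.

**Step 2: a common representation.** Let $P_s$ be the law of $(y_1,\dots,y_N,g_{m+1},\dots,g_N)$ under hypothesis $s$. Define

$$(\mu^*,X_j^*)=\begin{cases}(\mu-u,\;X_j+d_{g_j}),&s=1,\\(\mu,\;X_j),&s=2.\end{cases}$$

Under both hypotheses,

$$y_j=o_{g_j}+d_{g_j}\mu^*+X_j^*u+(I-uu')v_j,\qquad j>m.$$

Condition on $(\mu^*,w)$. The pairs $(X_j^*,g_j)$ are i.i.d., with law $\Lambda_1^d$ if $s=1$ and $\Lambda_2$ if $s=2$. The vectors $(I-uu')v_j$ for $j>m$ and $y_i-w/\sqrt m$ for $i\le m$ are independent of these pairs, and their joint law does not depend on $s$. If $Q_s$ denotes the law of $(\mu^*,w)$, it follows that

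$$\mathrm{KL}(P_1\|P_2)\le\mathrm{KL}(Q_1\|Q_2)+N\,\mathrm{KL}(\Lambda_1^d\|\Lambda_2). \tag{A.4}$$

**Step 3: the Gaussian term.** Put $e_s=md_s^2\tau=O(\sqrt{m/T})$ and $\beta_s=\sqrt m\,d_s\tau/(1+e_s)$. Under hypothesis $s$,

$$w\sim\mathcal N\big(0,(1+e_s)I\big),\qquad \mu\mid w\sim\mathcal N\Big(\beta_sw,\frac{\tau}{1+e_s}I\Big).$$

The conditional means of $\mu^*$ are $\beta_1w-u$ and $\beta_2w$. In the chain rule for KL the two log-determinant terms cancel, which leaves

$$\mathrm{KL}(Q_1\|Q_2)=\frac{T(e_1-e_2)^2}{2(1+e_1)(1+e_2)}+\frac{1+e_2}{2\tau}\,\mathbb E_1\big[(\beta_1-\beta_2)\|w\|-1\big]^2.$$

Since $e_1-e_2=(d_1+d_2)\sqrt{m/T}$, the first term is at most $m(d_1+d_2)^2/2$.

For the second, $\beta_1-\beta_2=T^{-1/2}\{1+O(\sqrt{m/T})\}$. Also, $\|w\|$ is distributed as $\sqrt{1+e_1}\,\chi_T$, and $\mathbb E(\chi_T/\sqrt T-1)^2\le2/T$. The expectation is therefore $O(m/T)$. As $1/\tau\le D\sqrt{mT}$, the second term is $O(m^{3/2}T^{-1/2})=o(1)$. With (A.4), this gives $\mathrm{KL}(P_1\|P_2)\le\mathcal K+o(1)$.

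**Step 4: testing.** Wpa1, every group has more than $m$ members among the units $j>m$. Given their memberships, the two candidate partitions are then at distance $m$, and no estimate is at distance less than $m/2$ from both. Any estimator thus yields a test of $P_1$ against $P_2$ that is correct whenever $\mathrm{Err}<m/2$. Consequently,

$$\mathcal R_m(c)\ge\tfrac12\{1-\mathrm{TV}(P_1,P_2)\}-o(1),$$

and both claims follow. ∎

### A.3 Proofs of Propositions 2.2 and 2.3

**Three or more groups.** By Proposition 2.1, $0<\kappa^*<\infty$. Fix a shift coupling with $\kappa=d_1-d_2\ge(1-\eta/2)\kappa^*$. Then $c\le(1-\eta/2)\kappa/\sqrt T$. Apply Lemma A.1 with $m=1$, $\Lambda_1$ the law of $(X,H)$, and $\Lambda_2=\Lambda_1^d$. Here $\mathcal K=(d_1+d_2)^2/2$ is constant, which proves Proposition 2.2 for $G\ge3$.

For the coupling (A.3), $\mathcal K=0$ for every $m$. This proves Proposition 2.3.

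**Two groups.** Let $a=(1-\eta/2)\pi/(2\sqrt{\log N})$ and $d=(2a,-2a)$, so that $c\le(1-\eta/2)4a/\sqrt T$. Let $\Lambda_1$ have densities

$$f_a(x+a)+\tfrac12r_a(x)\ \text{ on }\{H=1\},\qquad f_a(x-a)+\tfrac12r_a(x)\ \text{ on }\{H=2\}.$$

Let $\Lambda_2$ be the same law with the labels exchanged. Under both laws, $X$ is standard normal and each label has probability $1/2$.

On $\{H=1\}$, the densities of $\Lambda_1^d$ and $\Lambda_2$ differ by $\{r_a(x-2a)-r_a(x)\}/2$. This vanishes unless $|x-a|\le2a$. By (A.1), it is uniformly $O(a^{-1}e^{-\pi^2/(8a^2)})$.

The density of $\Lambda_2$ on $\{H=1\}$ is at least $f_a(x-a)$. To bound this below, write $b_k=\phi(|z|+(2k+1)a)$. Then

$$2f_a(z)=b_0+\sum_{k\ge0}(-1)^k(b_k-b_{k+1}).$$

Pairing consecutive terms bounds the last sum in absolute value by $\int|\phi'(t+2a)-\phi'(t)|\,dt\le2a\int|\phi''|$. Hence $f_a(z)\to\phi(0)/2$ uniformly over $|z|\le2a$.

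The case $H=2$ is symmetric. Therefore

$$\mathcal K\le N\chi^2(\Lambda_1^d\|\Lambda_2)=O\big(Na^{-1}e^{-\pi^2/(4a^2)}\big)=O\big(\sqrt{\log N}\,N^{1-(1-\eta/2)^{-2}}\big)\to0.$$

Lemma A.1 with $m=1$ completes the proof. ∎

### A.4 Proof of Proposition 2.4

If $G=2$, it suffices to take $p=1/2$. Let $\kappa=4(1-\eta)\lambda$, $\alpha_1=0$, $\alpha_2=\kappa^{1/2}T^{-1/4}\iota$, and $\alpha_h=h\iota/(2G)$ for $h\ge3$.

Set $g_1=1$, $u=v_1/\|v_1\|$ and $z=\Phi^{-1}(1-p)$. Place unit $j>1$ in group 1 if $u'v_j<-z$, in group 2 if $u'v_j>z$, and otherwise uniformly at random among the remaining groups. Assumption 1(b) holds after a modification of probability $o(1)$, as in Lemma A.1.

For $g\in\{1,2\}$, let $k_g$ be the size of group $g$ without unit 1, and let $\bar v_g$ be its mean error without unit 1. Adding unit 1 to this set raises the sum of squares by

$$\Delta_g=\frac{k_g}{k_g+1}\|v_1-\bar v_g-\alpha_g\|^2.$$

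In probability, $u'\bar v_1\to-\lambda$ and $u'\bar v_2\to\lambda$. Given $v_1$ and the memberships, $(I-uu')\bar v_g\sim\mathcal N(0,(I-uu')/k_g)$. Thus

$$\|v_1-\bar v_g\|^2=\|v_1\|^2+T/k_g-2\sqrt T\,u'\bar v_g+o_p(\sqrt T).$$

Moreover, $\alpha_2'(v_1-\bar v_2)=O_p(T^{1/4})$ and $\frac{k_g}{k_g+1}(\|v_1\|^2+T/k_g)=\|v_1\|^2+o_p(\sqrt T)$. It follows that

$$\Delta_2-\Delta_1=\{\kappa-4\lambda+o_p(1)\}\sqrt T.$$

So moving unit 1 to group 2 lowers the criterion wpa1.

Finally, $\lambda$ and $q_p$ are the mean and median of a standard normal variable conditioned to exceed $z\ge0$. This law has a strictly decreasing density, and hence a strictly convex quantile function. Jensen's inequality gives $\lambda>q_p$. ∎

### A.5 Proof of Proposition 3.1

Write $\widetilde O(x)$ for a quantity that, for each $\delta>0$, is wpa1 at most $n^\delta x$ in absolute value, simultaneously over all its indices. Since $N\le n^{\max(\nu,1)}$, any family of polynomially many variables with uniformly bounded moments of every order is $\widetilde O(1)$. This follows from Markov's inequality and a union bound.

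Put $\kappa_{gh}=\|\alpha_g-\alpha_h\|^2/\sqrt T$ and $\kappa_N=\sqrt Tc$. Then $\kappa_{gh}\ge\kappa_N$ for $g\ne h$, and $\gamma\kappa_N\to\infty$.

**Step 1: noise bounds that do not involve the memberships.** Let $Z_{ik}=v_i'v_k/\sqrt T$ for $i\ne k$, and $Z_{ii}=0$. By Assumption 3(a) and Jensen's inequality, $\|v_i\|/\sqrt T$ has bounded moments of every order. Conditioning on $v_i$ shows that $Z_{ik}$ does too. Hence

$$Z_{ik}=\widetilde O(1),\qquad v_i'(\alpha_g-\alpha_h)=\|\alpha_g-\alpha_h\|\,\widetilde O(1). \tag{A.5}$$

Let $\Gamma=ZZ'/N$. Given $(v_i,v_k)$, the terms of $\Gamma_{ik}=N^{-1}\sum_{j\ne i,k}Z_{ij}Z_{kj}$ are independent. The conditional mean of $\Gamma_{ik}$ is $v_i'\Sigma_{ik}v_k/T$, where $\Sigma_{ik}=N^{-1}\sum_{j\ne i,k}\mathbb Ev_jv_j'$ has norm at most $C_2$. By the Marcinkiewicz–Zygmund inequality, the deviation from this mean is $\widetilde O(N^{-1/2})$. For $i\ne k$, the mean itself is $\widetilde O(T^{-1/2})$, by the argument used for (A.5).

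Thus the off-diagonal entries of $\Gamma$ are $\widetilde O(\gamma^{-10})$. Wpa1, its diagonal entries are at most $C_0=C_2\sigma^2+1$. For all sets of units $I$ and $J$, bounding the norm of the principal submatrix $\Gamma_{II}$ by its largest absolute row sum gives

$$\sum_{i\in I}\Big(\frac1N\sum_{k\in J}Z_{ik}\Big)^2\le\|\Gamma_{II}\|\le C_0+|I|\,\widetilde O(\gamma^{-10}). \tag{A.6}$$

In particular, $\|Z\|=(N\|\Gamma\|)^{1/2}=\widetilde O(N\gamma^{-5})$. These bounds hold for all $I$ and $J$ at once, so they apply to sets that depend on the errors. The remaining statements hold wpa1.

**Step 2: blocks.** By (A.5) and the boundedness of the effects,

$$S(i,j,k,l)=T^{-1/2}(\alpha_{g_i}-\alpha_{g_j})'(\alpha_{g_k}-\alpha_{g_l})+\widetilde O(1).$$

Units in the same group are therefore linked. If $i$ and $j$ are linked, choosing $k,l$ with $g_k=g_i$ and $g_l=g_j$ shows that $\kappa_{g_ig_j}\le2\gamma$. Each block is thus a union of groups. By the triangle inequality, $\kappa_{gh}\le2G^2\gamma$ within a block.

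Fix a block $B$. Let $\bar\alpha$ be the average of $\alpha_{g_i}$ over $B$, and put

$$K_{gh}=T^{-1/2}(\alpha_g-\bar\alpha)'(\alpha_h-\bar\alpha)=O(\gamma),\qquad M_{ik}=K_{g_ig_k}.$$

Let $\bar Z_i$ be the average of $Z_{ik}$ over $k\in B$, and let $\bar Z$ be the average of $\bar Z_i$ over $B$.

Within $B$, (A.5) shows that the terms of $S$ involving both effects and errors are $\widetilde O(\gamma^{1/2}T^{-1/4})$. Extending the average of the other terms to all $(j,l)\in B^2$, with $Z_{ii}=0$, changes it by $\widetilde O(\gamma/N)$. Hence, for $i\ne k$,

$$A_{ik}=M_{ik}+Z_{ik}-\bar Z_i-\bar Z_k+\bar Z+\widetilde O(\gamma^{-4}). \tag{A.7}$$

On the diagonal the remainder is $\widetilde O(\gamma)$. Taking a submatrix and centering its rows and columns do not increase the operator norm. So $\|A-M\|=\widetilde O(N\gamma^{-4})$.

**Step 3: cores.** Since $M$ has rank at most $G\le\lceil\log N\rceil$, we have $\|\widehat M-M\|\le2\|A-M\|$. In Frobenius norm,

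$$\|\widehat M-M\|_F^2\le8\lceil\log N\rceil\|A-M\|^2=\widetilde O(N^2\gamma^{-8}).$$

Call a unit *good* if its row of $\widehat M-M$ has norm at most $\sqrt N/(2\gamma)$, and *bad* otherwise. There are $\widetilde O(N\gamma^{-6})$ bad units.

Good units of the same group are within distance $1/\gamma$. For $g\ne h$, we have $(K_{gg}-K_{hg})-(K_{gh}-K_{hh})=\kappa_{gh}$. The corresponding rows of $M$ therefore differ by at least $\kappa_N/2$ in at least $pN/2$ coordinates. Since $\gamma\kappa_N\to\infty$, good units of different groups are more than $3/\gamma$ apart.

Any ball of radius $1/\gamma$ selected by the algorithm contains a remaining good unit. The resulting core contains all good units of that unit's group, and no good unit of another group. The algorithm continues as long as some group's good units remain, and it stops when only bad units remain. There is thus exactly one core per group, and $\widehat G=G$. Label the cores accordingly. Then $\widehat C_g$ differs from group $g$ by $\widetilde O(N\gamma^{-6})$ units.

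It follows that the mean of $A$ over $\widehat C_g\times\widehat C_g$ is $K_{gg}+\widetilde O(\gamma^{-4})$. Define

$$\xi_{ig}=\operatorname*{loc}_{k\in\widehat C_g}A_{ik}-K_{g_ig}+\bar Z_i-\bar Z.$$

For every group $h$ in the block of $i$,

$$s_{ig_i}-s_{ih}=\tfrac12\kappa_{g_ih}+\xi_{ig_i}-\xi_{ih}+\widetilde O(\gamma^{-4}). \tag{A.8}$$

We also record that

$$\sum_{k\in B}\bar Z_k^2\le\|Z\|^2/|B|=\widetilde O(N\gamma^{-10}). \tag{A.9}$$

**Step 4: the mean rule.** Put $\zeta_{ig}=N^{-1}\sum_{k\in\widehat C_g}Z_{ik}$. By (A.7) and (A.9),

$$\xi_{ig}=N\zeta_{ig}/|\widehat C_g|+\widetilde O(\gamma^{-4}).$$

If $i$ is assigned to $h\ne g_i$, then (A.8) and $|\widehat C_g|\ge pN/2$ imply

$$\max_g|\zeta_{ig}|\ge p\,\kappa_{g_ih}/10. \tag{A.10}$$

Apply (A.6) with $I=\{i:|\zeta_{ig}|\ge p\kappa_N/10\}$ and $J=\widehat C_g$. Because $\gamma\kappa_N\to\infty$, we obtain $|I|\le200C_0/(p\kappa_N)^2$. Summing over $g$ proves (a), with $C=200GC_0/p^2$.

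Taking $I=\{i\}$ in (A.6) gives $|\zeta_{ig}|\le\sqrt{C_0}$. By (A.10), the output $\widetilde g$ of the mean rule therefore also satisfies

$$\max_i\kappa_{g_i\widetilde g_i}\le10\sqrt{C_0}/p. \tag{A.11}$$

**Step 5: the median rule.** Fix $p''\in(p',p/2)$. Condition on $v_i$, apply Hoeffding's inequality using Assumption 3(c), and take a union bound over $i$. For every $i$, at most $p''N$ indices $k$ then satisfy $Z_{ik}>q\|v_i\|/\sqrt T$. The same holds for $-Z_{ik}$.

By Step 3 and (A.9), all but $o(N)$ units $k\in\widehat C_g$ satisfy $g_k=g$, $k\ne i$ and $|\bar Z_k|\le1/\gamma$. For these units, (A.7) gives

$$A_{ik}-K_{g_ig}+\bar Z_i-\bar Z=Z_{ik}+o(1).$$

Since $p''N+o(N)<|\widehat C_g|/2$, Assumption 3(b) yields $\max_{i,g}|\xi_{ig}|\le\sigma q+o_p(1)$. For $h\neq g_i$, the right side of (A.8) is then at least $2\eta\sigma q-o_p(1)$, uniformly. This proves (b). ∎

### A.6 Proof of Proposition 3.2

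We first bound approximate shift couplings.

**Lemma A.2** *Consider all $(X,H,d)$ such that $\min_h\Pr(H=h)\ge p-2N^{-1/3}$ and the distribution functions of $X$ and $X+d_H$ are uniformly within $\epsilon$ of $\Phi$. Let $\bar\kappa_N$ be the supremum of $d_1-d_2$ over them. Then $\bar\kappa_N\le(1+o(1))\sqrt Tc^*$.*

*Proof.* Take any sequence of such triples. The argument in Step 1 of Section A.1, with $q=q_p+1$, shows that $d$ is bounded for large $N$.

Suppose $G\ge3$. Every subsequence has a further subsequence along which $d$ converges and $(X,H)$ converges in law. The limit satisfies (2.1), so $\limsup(d_1-d_2)\le\kappa^*$.

Suppose $G=2$, and put $\kappa=d_1-d_2$. We may assume that $\kappa\ge2\pi/\sqrt{\log N}$, so that $\omega:=2\pi/\kappa\le\sqrt{\log N}$.

Let $\rho=\sqrt{2\log N}$, and let $[x]$ denote $x$ clipped to $[-\rho,\rho]$. Each of $X$ and $X+d_H$ leaves this interval with probability $O(\epsilon)$. If $Y$ is either variable and $\psi$ is smooth, integration by parts gives

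$$\Big|\mathbb E\psi([Y])-\int\psi([x])\phi(x)\,dx\Big|\le2\rho\epsilon\sup|\psi'|. \tag{A.12}$$

First take $\psi(x)=x$. The difference $[X+d_H]-[X]$ is bounded, and it equals $d_H$ outside an event of probability $O(\epsilon)$. Hence $\mathbb Ed_H=O(\rho\epsilon)$. Since $\mathbb Ed_H=d_1-\kappa\Pr(H=2)$, we get $\omega d_1=2\pi\Pr(H=2)+o(1)$. Therefore

$$|e^{\mathrm i\omega d_1}-1|\ge2\sin(\pi p)-o(1).$$

Next take $\psi(x)=e^{\mathrm i\omega x}$. By (A.12), the characteristic functions of $X$ and $X+d_H$ at $\omega$ both equal $e^{-\omega^2/2}+O(\epsilon\log N)$. But $\omega(d_1-d_2)=2\pi$, so

$$\mathbb Ee^{\mathrm i\omega(X+d_H)}=e^{\mathrm i\omega d_1}\,\mathbb Ee^{\mathrm i\omega X}.$$

It follows that $e^{-\omega^2/2}=O(\epsilon\log N)\le N^{-1/2+o(1)}$. Thus $\omega^2\ge(1-o(1))\log N$, which is the claim. ∎

We now prove the proposition. The hypothesis gives $\kappa_N\gtrsim1/\sqrt{\log N}$, so Proposition 3.1 applies. Wpa1, $\widehat G=G$, the labels $\widetilde g$ contain $O(\log N)$ errors, and (A.11) holds.

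**Step 1: the true shifts are feasible.** Fix a unit $i$, a set $R$ of $2L$ other units, and candidate memberships for the units in $R\cup\{i\}$. The corresponding direction $u$ is a function of the errors of these units alone. The $N'=N-2L-1$ variables $u'v_j$, $j\notin R\cup\{i\}$, are therefore i.i.d. standard normal.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their empirical distribution function is uniformly within $\epsilon/2$ of $\Phi$, except with probability at most

$$2e^{-N'\epsilon^2/2}\le2e^{-(\log N)^4/4}.$$

There are at most $(NG)^{2L+1}=e^{O(\log^3N)}$ choices. Wpa1 the bound holds for all of them, including those that are realized.

Let $b^0_g=u'\alpha_g$. Then $u'y_j-b^0_{\widetilde g_j}=u'v_j$ for all but $O(\log N)=o(N\epsilon)$ units. Hence $b^0\in\mathcal B$ in every comparison.

**Step 2: the feasible set is narrow.** Take $b,b'\in\mathcal B$ and draw $j$ uniformly outside $R\cup\{i\}$. The triple

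$$X=u'y_j-b_{\widetilde g_j},\qquad H=\widetilde g_j,\qquad d=b-b'$$

satisfies the conditions of Lemma A.2, and these conditions are symmetric in the labels. So $\mathcal B$ is bounded, and the range of $b_g-b_h$ over $\mathcal B$ has length at most $\bar\kappa_N$. Its midpoint is within $\bar\kappa_N/2$ of $b^0_g-b^0_h$.

**Step 3: the true contrast is large.** Let $g=g_i$, and let $h\ne g$ be in the same block. Write $\bar v_R$ for the mean error over $R$. Then

$$w=\tfrac12(\alpha_g-\alpha_h)+e+v_i-\bar v_R,$$

where $e$ accounts for the misclassified units in $R$. By (A.11),

$$\|e\|=O(T^{1/4}\log N/L)=o(\|\alpha_g-\alpha_h\|),$$

because $\|\alpha_g-\alpha_h\|\gtrsim(T/\log N)^{1/4}$. Together with (A.5), this gives

$$(\alpha_g-\alpha_h)'w=\big(\tfrac12+o(1)\big)\|\alpha_g-\alpha_h\|^2.$$

Next, $\max_k\|v_k\|^2=(1+o(1))T$ and $\|\alpha_g-\alpha_h\|^2=O(\gamma\sqrt T)=o(T)$. Also,

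$$\|\bar v_R\|^2\le\frac{\max_k\|v_k\|^2}{2L}+\sqrt T\max_{k,l}|Z_{kl}|=o(T).$$

Hence $\|w\|\le(1+o(1))\sqrt T$. Uniformly over comparisons,

$$b_g^0-b_h^0\ge\big(\tfrac12-o(1)\big)\kappa_N\ge\big(\tfrac12-o(1)\big)(1+\eta)\sqrt Tc^*.$$

By Lemma A.2, the right side exceeds $\bar\kappa_N/2$ for large $N$. The midpoint in Step 2 is thus positive. So, for every $i$, group $g_i$ beats every other group in its block. ∎

### A.7 Proof of Corollary 3.3

Proposition 3.2 holds along every sequence of designs in $\mathcal P(c)$, and hence uniformly over the class. With Proposition 2.2, this gives (a).

For (b), take $m=\lfloor15a_p^2/(Tc^2)\rfloor$. Then $m\to\infty$, $m=o(\gamma^2)=o(n^{1/3})$, and $c\le\sqrt{15}\,a_p/\sqrt{mT}$. Proposition 2.3 applies because $\sqrt{15}<4$, and $m/2\ge7a_p^2/(Tc^2)$ for large $N$. The upper bound is Proposition 3.1(a). ∎
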